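# The Infeasible Interior Proximal Method without a Constraint Qualification: Sharp Limits and a Feedback Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The infeasible interior proximal method of Burachik, Lopes and Da Silva solves a monotone variational inequality over a polyhedron $C$ by relaxing the constraints with summable perturbations $\delta^k$. Its convergence theorem assumes that the relative interiors of $C$ and of the domain of the operator meet. We determine how far this qualification can be weakened. We consider solvable problems with a constraint matrix of full column rank, and step sizes bounded above and away from zero.

A prescribed summable schedule $\{\delta^k\}$ gives convergence to a solution for all maximal monotone operators whose domain has a given closure $D$ if and only if $C$ meets the relative interior of $D$ or $C\cap D$ is one point. Otherwise the exact iterates may converge to a nonsolution and, if $\dim(C\cap D)\ge2$, may accumulate on a whole ellipsoid around the unique solution.

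We then drop every qualification and characterize the prescribed schedules that work on all uniquely solvable problems. With at least two constraints and perturbations whose coordinates are comparable, the condition is $\sum_k\|\delta^k\|=\infty$, the negation of the usual hypothesis. With at least three constraints, no prescribed schedule works on all solvable problems. A simple feedback rule does, and its perturbations are summable. No rule that always converges to a solution can guarantee any given summable rate for the infeasibility.

**Key words.** maximal monotone operators, infeasible interior proximal method, constraint qualification, lower bounds.

**AMS subject classifications.** 47H05, 65K15, 90C33.

## 1 Introduction

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be a maximal monotone operator with domain $D(T)$ and graph $G(T)$, and let
$$C:=\{x\in\mathbb R^n\mid Ax\le b\},$$
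where $A$ is an $m\times n$ matrix. The problem $VIP(T,C)$ asks for $\bar x\in C$ and $\bar u\in T(\bar x)$ with
$$\langle \bar u,x-\bar x\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$
We write $S$ for the set of such points $\bar x$.

The interior proximal methods of Auslender, Teboulle and Ben-Tiba [2, 3] need $C$ to have interior points. For convex minimization, Yamashita et al. [17] avoided this requirement by working at iteration $k$ in
$$C^k:=\{x\in\mathbb R^n\mid Ax\le b+\delta^k\},\qquad \delta^k>0 .$$
Burachik, Lopes and Da Silva [6] carried the idea over to (1.1), with a relative error criterion based on [7] (see also [4]). Their Extragradient Algorithm (EA) is analyzed under $\sum_k\|\delta^k\|<\infty$ and

- $(H_1)$ $\operatorname{ri}C\cap\operatorname{ri}D(T)\ne\emptyset$;
- $(H_2)$ $\operatorname{rank}A=n$;
- $(H_3)$ $S\ne\emptyset$.

One might expect $(H_1)$ to be removable. The iterates exist without it, because every solution is interior to $C^k$. It is superfluous for exact iterations with a subdifferential (Remark 3.4). Moreover, the Douglas–Rachford method needs nothing beyond the existence of a solution [16].

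The following example shows that the expectation is wrong. Let $C=\{(s,t)\mid s\ge0,\ t\le0\}$ and
$$T(s,t)=\Big(s\sqrt t,\,-\frac{s^2}{4\sqrt t}\Big)\ \text{ for } t>0,\qquad T(0,0)=\{0\}\times(-\infty,0], \tag{1.2}$$
with $T$ empty elsewhere. The origin is the only solution. With $\delta^k=2^{-k}\delta^0$, exact iterates started at $s>0$ stay away from it. With the nonsummable choice $\delta^k=\delta^0/(k+1)$, they converge to it (Remark 3.12).

Assume $(H_2)$, $(H_3)$, and step sizes bounded above and away from zero. We prove the following.

1. For prescribed summable perturbations, the weakest condition on $C$ and $D=\operatorname{cl}D(T)$ that can replace $(H_1)$ is that $C\cap\operatorname{ri}D\neq\emptyset$ or $C\cap D$ is one point. When it fails, the dimension of $C\cap D$ decides whether the iterates must still converge (Theorem 3.7).
2. With no qualification, a prescribed schedule works on all uniquely solvable problems exactly when it is *balanced* (Theorem 3.10). For $m\ge2$, no summable schedule is balanced.
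3. For $m\ge3$ and any prescribed schedule, there is a solvable problem on which exact iterates stay at a positive distance from $S$ (Theorem 3.11).
4. Choosing $\delta^k$ by a test on a multiplier estimate gives convergence to a solution on every solvable problem, with $\sum_k\|\delta^k\|<\infty$ (Theorem 3.13). No rule for EA with this convergence property can guarantee $\operatorname{dist}(x^k,C)=O(\zeta_k)$ for a given summable sequence $\{\zeta_k\}$ (Theorem 3.14).

The closest earlier work that we know concerns path-following methods. Mizuno, Todd and Ye [12] and Haeser, Hinder and Ye [9] showed that reducing infeasibility too quickly can make the multipliers unbounded. The same mechanism acts here, but it destroys the convergence of the primal iterates. Nonsummability conditions are familiar from slowly vanishing regularization [8], and weakest qualifications for approximate optimality conditions in smooth programming are studied in [1]. The sufficiency of $C\cap\operatorname{ri}D\ne\emptyset$ is the usual polyhedral refinement of $(H_1)$; what is new in Theorem 3.7 is the converse and the classification. Our lower bounds concern EA, not arbitrary algorithms.

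Section 2 collects the tools. Section 3 recalls the algorithm, derives its basic estimates, and proves the results in the order listed.

## 2 Basic assumptions and properties

We assume $(H_2)$ throughout. Thus $|x|:=\|Ax\|$ is a Euclidean norm, and $\operatorname{dist}$ refers to this norm. Inequalities between vectors are coordinatewise. We use four known results.

**Proposition 2.1**

(i) [15] *If $T_1,T_2$ are maximal monotone and $D(T_1)\cap\operatorname{int}D(T_2)\ne\emptyset$, then $T_1+T_2$ is maximal monotone.*

(ii) [14] *Let $L(w,t)$ be finite, continuous, convex in $w$ and concave in $t$ on a product of nonempty closed convex sets. Then $\partial L:=\partial_wL\times\partial_t(-L)$ is maximal monotone. The subdifferentials are taken relative to these sets, and $\partial L$ is empty outside their product.*

(iii) [13, Theorem 20.2] *If $C\neq\emptyset$, $D$ is a nonempty convex set and $C\cap\operatorname{ri}D=\emptyset$, then some hyperplane separates $C$ from $D$ and does not contain $D$.*

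(iv) [10] *If $C\ne\emptyset$, there is a constant $c$ such that $\operatorname{dist}(x,C)\le c\|\delta\|$ whenever $\delta\ge0$ and $Ax\le b+\delta$.*

The enlargement of $T$ introduced in [5] is
$$T^\varepsilon(x):=\{u\mid\langle u-v,x-z\rangle\ge-\varepsilon\ \text{ for all }(z,v)\in G(T)\}.$$
Its domain lies in $\operatorname{cl}D(T)$. Indeed, if $u\in T^\varepsilon(x)$ and $z_\lambda=(I+\lambda T)^{-1}x$, then $\|x-z_\lambda\|^2\le\lambda(\varepsilon+\|u\|\|x-z_\lambda\|)$, so $z_\lambda\to x$ as $\lambda\downarrow0$.

Since $C$ is polyhedral, $S$ is the projection on $\mathbb R^n$ of the set of Karush–Kuhn–Tucker pairs
$$\mathcal K:=\{(z,q)\in C\times\mathbb R^m_+\mid -A^Tq\in T(z),\ \langle q,b-Az\rangle=0\}.$$
For $(x,u)\in G(T)$, define the affine function
$$\Lambda_{x,u}(z,q):=\langle u,x-z\rangle+\langle q,Ax-b\rangle .$$

**Lemma 2.2** *A pair $(z,q)\in C\times\mathbb R^m_+$ lies in $\mathcal K$ if and only if $\Lambda_{x,u}(z,q)\ge0$ for all $(x,u)\in G(T)$. In particular, $\mathcal K$ is convex.*

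**Proof.** We have $\Lambda_{x,u}(z,q)=\langle u+A^Tq,x-z\rangle-\langle q,b-Az\rangle$. Necessity follows from monotonicity. Conversely, $\langle q,b-Az\rangle\ge0$, so the inequalities and maximality give $-A^Tq\in T(z)$. The choice $(x,u)=(z,-A^Tq)$ then gives $\langle q,b-Az\rangle=0$. ∎

The regularizations are those of [3, 6]. Let $\varphi(t)=\mu h(t)+\frac\nu2(t-1)^2$. Here $h$ is closed, proper, strictly convex and twice continuously differentiable on $\operatorname{int}\operatorname{dom}h=(0,\infty)$, with $h(1)=h'(1)=0$ and $h'(0+)=-\infty$. With $\rho:=h''(1)$, we require
$$\rho(1-1/t)\le h'(t)\le\rho(t-1)\quad(t>0),\qquad \nu>\rho\mu>0 .$$
Put $\theta:=\nu+\rho\mu$, $\tau:=\nu-\rho\mu$ and $d_\varphi(y,z):=\sum_iz_i^2\varphi(y_i/z_i)$. The gradient $\xi:=\nabla_1d_\varphi$ has coordinates $\xi_i(y,z)=z_i\varphi'(y_i/z_i)$. It is continuous for $y,z>0$ and strongly monotone in $y$ with modulus $\nu$. The number $\xi_i(y,z)$ has the sign of $y_i-z_i$, and the bounds on $h'$ read
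$$\theta(y_i-z_i)-\rho\mu\frac{(y_i-z_i)^2}{y_i}\le\xi_i(y,z)\le\theta(y_i-z_i). \tag{2.1}$$

We also need two elementary facts about sequences.

**Lemma 2.3** *Suppose that nonnegative numbers satisfy $R_k^2+G_k\le(R_{k-1}+e_k)^2+\beta_k$ for $l<k\le N$. Then, with all sums over $l<k\le N$,*
$$R_N^2+\sum G_k\le\Big(\big(R_l^2+\sum\beta_k\big)^{1/2}+\sum e_k\Big)^2 .$$
*If the hypothesis holds for all $k$, and $\{e_k\}$ and $\{\beta_k\}$ are summable, then $\{R_k\}$ converges and $\{G_k\}$ is summable.*

**Proof.** Call the right side $B_N^2$. By induction, $R_{N-1}\le B_{N-1}$ and the left side is at most $(B_{N-1}+e_N)^2+\beta_N\le B_N^2$. In the summable case this bounds $\sum G_k$ and gives $\limsup_N R_N\le\liminf_l R_l$. ∎

**Lemma 2.4** *For every positive summable sequence $\{\zeta_k\}$ there is a continuous, concave, nondecreasing function $\psi:\mathbb R_+\to[0,1]$ with*
$$\psi(0)=0,\qquad\lim_{t\downarrow0}\psi(t)/t=\infty,\qquad\sum_k\psi(\zeta_k)<\infty .$$

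**Proof.** By dominated convergence, choose $0<\eta_j\le2^{-j}$ with $\sum_k\min\{\zeta_k,\eta_j\}\le2^{-j}$. Take $\psi(t)=\sum_{j\ge1}\min\{t,\eta_j\}$. ∎

## 3 The Algorithm

A *schedule* is a sequence $\delta^0>\delta^1>\dots>0$ in $\mathbb R^m$ that tends to zero. The numbers $e_k:=\|\delta^{k-1}-\delta^k\|$ are summable, because each coordinate decreases.

Fix $\sigma\in[0,1)$, $\gamma>0$ and $0<\lambda_-\le\lambda_+<\infty$. Only a lower bound on the step sizes is stated in [6], but the proof there sums $\lambda_k\|\delta^k\|$, so we impose both bounds. The following is the method defined by formulas (3.2) and (3.8)–(3.12) of [6].

**Extragradient Algorithm (EA)**

**Initialize:** Take $x^0$ with $y^0:=b+\delta^0-Ax^0>0$.

**Iteration:** For $k=1,2,\dots$, take $\lambda_k\in[\lambda_-,\lambda_+]$. Find $\tilde x^k,x^k,\tilde u^k$ and $\varepsilon_k\ge0$ such that the slacks $\tilde y^k:=b+\delta^k-A\tilde x^k$ and $y^k:=b+\delta^k-Ax^k$ are positive and, with $\Delta^k:=y^k-y^{k-1}$,
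$$\tilde u^k\in T^{\varepsilon_k}(\tilde x^k),\qquad\lambda_k\tilde u^k=A^T\xi(y^k,y^{k-1}), \tag{3.1}$$
$$\lambda_k\big(\varepsilon_k+\langle\tilde u^k,\tilde x^k-x^k\rangle\big)\le\frac{\sigma\tau}2\|\Delta^k\|^2,\qquad\|\tilde y^k-y^k\|\le\gamma\|\Delta^k\|. \tag{3.2}$$

A sequence generated in this way is a *run*. It is *exact* if $\tilde x^k=x^k$ and $\varepsilon_k=0$ for all $k$; we then write $u^k$ for $\tilde u^k$.

**Proposition 3.1** *If $C\cap\operatorname{cl}D(T)\ne\emptyset$, then the starting point, the step sizes and the schedule determine exactly one exact run.*

**Proof.** The function $f(x)=d_\varphi(b+\delta^k-Ax,y^{k-1})$ is closed and strongly convex. Its subdifferential is $-A^T\xi(b+\delta^k-Ax,y^{k-1})$ on the open set $\{Ax<b+\delta^k\}$, and is empty elsewhere. This open set contains $C$, so it meets $D(T)$. Hence $\lambda_kT+\partial f$ is maximal and strongly monotone, and has exactly one zero. ∎

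Each iteration supplies a *multiplier estimate*
$$p^k:=\lambda_k^{-1}\big(\theta\Delta^k-\xi(y^k,y^{k-1})\big).$$
By (2.1) and (3.1),
$$p^k\ge0,\qquad\lambda_k\langle p^k,y^k\rangle\le\rho\mu\|\Delta^k\|^2,\qquad\lambda_k(\tilde u^k+A^Tp^k)=\theta A^T\Delta^k. \tag{3.3}$$

### 3.1 Convergence analysis

Part (ii) below refines [6, Proposition 3.4]. The term $\langle p^k,\delta^k\rangle$, which is discarded there, drives our positive results. Put $\kappa:=(1-\sigma)\tau/\theta$.

**Proposition 3.2** *The following hold whether or not $\delta^k\to0$.*

(i) *For an exact run and $z\in C^k$,*
$$|x^k-z|^2\le(|x^{k-1}-z|+e_k)^2+\frac{2\lambda_k}\theta\langle u^k,z-x^k\rangle .$$

(ii) *For any run and $(\bar x,\bar p)\in\mathcal K$,*
$$|x^k-\bar x|^2+\kappa\|\Delta^k\|^2+\frac{2\lambda_k}\theta\big(\langle p^k,\delta^k\rangle+\langle\bar p,\tilde y^k\rangle\big)\le(|x^{k-1}-\bar x|+e_k)^2+\frac{2\lambda_k}\theta\langle\bar p,\delta^k\rangle .$$

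(iii) *For any run and $(x,u)\in G(T)$, there is a constant $c$ such that*
$$\Lambda_{x,u}(x^k,p^k)\ge-c\|\Delta^k\|(1+|x^k|)\quad\text{whenever }\|\Delta^k\|\le1 .$$

**Proof.** Let $z\in\mathbb R^n$ and $v:=b+\delta^k-Az$. Then $y^k-v=A(z-x^k)$ and $\|y^{k-1}-v\|\le|x^{k-1}-z|+e_k$. By (3.3),
$$\begin{aligned}\lambda_k\langle\tilde u^k,z-x^k\rangle&=\langle\theta\Delta^k-\lambda_kp^k,\,y^k-v\rangle\\&\ge\frac\theta2\big(\|y^k-v\|^2-\|y^{k-1}-v\|^2\big)+\frac\tau2\|\Delta^k\|^2+\lambda_k\langle p^k,v\rangle .\end{aligned}$$
Together with (3.2), this gives
$$\|y^k-v\|^2-\|y^{k-1}-v\|^2+\kappa\|\Delta^k\|^2+\frac{2\lambda_k}\theta\langle p^k,v\rangle\le\frac{2\lambda_k}\theta\big(\langle\tilde u^k,z-\tilde x^k\rangle-\varepsilon_k\big). \tag{3.4}$$
If $z\in C^k$, then $v\ge0$, and (i) follows.

If $u\in T(z)$, the last bracket in (3.4) is at most $\langle u,z-\tilde x^k\rangle$. For $(z,u)=(\bar x,-A^T\bar p)$, this number equals $\langle\bar p,\delta^k-\tilde y^k\rangle$, and $v\ge\delta^k$. This proves (ii).

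For (iii), take $z=x$. Since $\langle p^k,\delta^k\rangle\geq 0$ and $\|y^{k-1}-v\|\le|x-x^k|+\|\Delta^k\|$, we get
$$\Lambda_{x,u}(\tilde x^k,p^k)\ge-\frac{\theta}{2\lambda_-}\|\Delta^k\|\big(2|x-x^k|+\|\Delta^k\|\big).$$
It remains to use $|\tilde x^k-x^k|\le\gamma\|\Delta^k\|$. ∎

**Corollary 3.3** *Assume $(H_3)$ and $\sum_k\|\delta^k\|<\infty$. In every run, $\{|x^k-\bar x|\}$ converges for each $\bar x\in S$, $\Delta^k\to0$, $x^k-x^{k-1}\to0$, and all accumulation points lie in $C\cap\operatorname{cl}D(T)$. If one accumulation point lies in $S$, then $\{x^k\}$ converges to it.*

**Proof.** Apply Lemma 2.3 to Proposition 3.2(ii). Then use $|x^k-x^{k-1}|\le\|\Delta^k\|+e_k$, $x^k\in C^k$, $\tilde x^k\in\operatorname{cl}D(T)$ and $\tilde x^k-x^k\to0$. ∎

**Remark 3.4** In Corollary 3.3, let the run be exact and let $T=\partial f$, with $f$ closed, proper and convex. Proposition 3.2(i) with $z=\bar x$ gives $\limsup_kf(x^k)\le f(\bar x)$. So each accumulation point minimizes $f$ on $C$. It then shares the multipliers of $\bar x$, and lies in $S$. Thus $(H_1)$ is not needed in this case.

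### 3.2 The weakest condition on the domain

In this subsection we fix $A$, $b$, the starting point, the step sizes and a summable schedule. We also fix a closed convex set $D$ with $F:=C\cap D\ne\emptyset$.

We first build a family of operators for the case $C\cap\operatorname{ri}D=\emptyset$. Translate so that $0\in\operatorname{ri}F$. Proposition 2.1(iii) gives a linear function $\ell(x)=\langle g,x\rangle$, $\|g\|=1$, and a point $\hat x\in D$ with
$$\ell\le0\text{ on }C,\qquad\ell\ge0\text{ on }D,\qquad\ell(\hat x)>0 .$$
Let $P$ be the orthogonal projection onto $W:=\ker\ell\supset F$, and identify $x$ with $(Px,\ell(x))$.

Let $\mathcal L$ be the class of continuous functions $L:W\times\mathbb R_+\to\mathbb R_+$ that are convex in $w$, concave in $t$, and zero at $t=0$. They are necessarily nondecreasing in $t$. For $L\in\mathcal L$, put
$$T_L:=\partial L+N_D,$$
where $N_D$ is the normal cone operator. Since $D(\partial L)\supset\{\ell>0\}$, the operator $T_L$ is maximal monotone by Proposition 2.1, and $\operatorname{cl}D(T_L)=D$. The subgradient inequalities give
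$$\langle u,z-x\rangle\le L(Pz,\ell(x))-L(Px,\ell(z))\qquad\text{for }u\in T_L(x),\ z\in D. \tag{3.5}$$

Denote the exact run for $T_L$ by $\{x^k(L)\}$. By Proposition 2.1(iv), there is $c_0>0$, independent of $L$, such that
$$0\le\ell(x^k(L))\le\zeta_k:=c_0\|\delta^k\|\qquad(k\ge1).$$

Call $L$ *admissible* if $\sum_k\max_{q\in Q}L(q,\zeta_k)<\infty$ for every nonempty compact $Q\subset F$. For such $L$, Proposition 3.2(i), (3.5) and Lemma 2.3 show that $|x^k(L)-z|$ converges for every $z\in F$. All accumulation points lie in $F$, so the run converges to a point $z(L)\in F$.

The next two lemmas show that a small change of $L$ hardly affects the early iterates, but can move the limit.

**Lemma 3.5** *Given $L\in\mathcal L$, an index $K$ and $\epsilon>0$, there is $\eta>0$ such that $|x^K(L+L')-x^K(L)|\le\epsilon$ for every $L'\in\mathcal L$ satisfying $L'(w,t)\le\eta(1+|w|)$.*

**Proof.** Mark the run for $L+L'$ with primes. Adding the two instances of (3.5) gives
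$$\langle u^k-u'^k,x^k-x'^k\rangle\ge-\eta(1+|Px^k|).$$
By (3.1) and the strong monotonicity of $\xi(\cdot,y'^{k-1})$,
$$\nu\|y'^k-y^k\|^2\le\lambda_+\eta(1+|Px^k|)+\|\xi(y^k,y'^{k-1})-\xi(y^k,y^{k-1})\|\,\|y'^k-y^k\| .$$
Since $\xi$ is continuous, induction on $k$ shows that $y'^k\to y^k$ as $\eta\to0$, uniformly in $L'$. ∎

**Lemma 3.6** *Let $L$ be admissible, let $Q\subset F$ be nonempty, compact and convex, and let $\epsilon>0$. There are $\eta\in(0,\epsilon]$ and $t_*>0$ such that*
$$\tilde L(w,t):=L(w,t)+\eta\min\{t/t_*,1\}\operatorname{dist}(w,Q)$$
*is admissible and satisfies*
$$|z(\tilde L)-q|\le|z(L)-q|+\epsilon\ \text{ for all }q\in Q,\qquad\operatorname{dist}(z(\tilde L),Q)\le\epsilon .$$

**Proof.** Admissibility holds for all $\eta,t_*>0$, because $\{\zeta_k\}$ is summable. Write $x^k=x^k(\tilde L)$ and
$$\beta_k:=\frac{2\lambda_+}\theta\max_{q\in Q}L(q,\zeta_k),\qquad\omega_l:=\sum_{k>l}e_k+\Big(\sum_{k>l}\beta_k\Big)^{1/2}.$$
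The added term vanishes on $Q$. Hence Proposition 3.2(i), (3.5) and Lemma 2.3 give, for all $\eta$ and $t_*$,
$$|z(\tilde L)-q|\le|x^l-q|+\omega_l\qquad(q\in Q,\ l\ge0). \tag{3.6}$$

Choose $K$ so that $\omega_K$, $|g|\zeta_K$ and $|x^K(L)-z(L)|$ are at most $\epsilon/3$. By Lemma 3.5, choose $\eta\le\epsilon$ so that $|x^K-x^K(L)|\le\epsilon/3$ for every $t_*>0$. The first assertion now follows from (3.6) with $l=K$.

To choose $t_*$, fix $q\in Q$ and $N>K$. Let $z=q+\alpha(\hat x-q)\in D$, with $\alpha\in(0,1)$ so small that $z\in C^N$, $|z-q|\le1$ and
$$\frac{2\lambda_+}\theta\sum_{K<k\le N}\big(L(Pz,\zeta_k)+\eta\operatorname{dist}(Pz,Q)\big)\le1+\sum_k\beta_k .$$
Put $t_*:=\ell(z)>0$. For $K<k\le N$ we have $z\in C^k$, and (3.5) gives
$$\langle u^k,z-x^k\rangle\le L(Pz,\zeta_k)+\eta\operatorname{dist}(Pz,Q)-\eta\operatorname{dist}(Px^k,Q).$$
Proposition 3.2(i) and Lemma 2.3 therefore bound $\sum_{K<k\le N}\operatorname{dist}(Px^k,Q)$ by a constant independent of $N$.

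If $N$ is large enough, some $k\in(K,N]$ has $\operatorname{dist}(Px^k,Q)\le\epsilon/3$. Also $|x^k-Px^k|\le|g|\zeta_k\le\epsilon/3$. The second assertion follows from (3.6) with $l=k$. ∎

**Theorem 3.7** *Fix a starting point, step sizes in $[\lambda_-,\lambda_+]$ and a summable schedule. Let $D$ be a closed convex set that meets $C$, and let $d:=\dim(C\cap D)$. Consider the maximal monotone operators $T$ with $\operatorname{cl}D(T)=D$ and $S\ne\emptyset$.*

(i) *If $C\cap\operatorname{ri}D\ne\emptyset$ or $d=0$, then every run, for every such $T$, converges to a solution.*

(ii) *If $d=1$, then every run, for every such $T$, converges.*

(iii) *If $C\cap\operatorname{ri}D=\emptyset$ and $d\ge1$, then for some such $T$ the solution is unique and the exact run converges to a different point.*

(iv) *If $C\cap\operatorname{ri}D=\emptyset$ and $d\ge2$, then for some such $T$ the solution $\bar x$ is unique and the set of accumulation points of the exact run is $\{z\in\operatorname{aff}(C\cap D)\mid|z-\bar x|=R\}$, with $R>0$.*

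**Proof.** (i) The case $d=0$ follows from Corollary 3.3. Suppose that $C\cap\operatorname{ri}D\ne\emptyset$, and take a subsequence with $x^k\to z$. Regard $\ell_k(x):=\langle p^k,Ax-b\rangle$ as an affine function on $\operatorname{aff}D$. It belongs to the closed cone generated by the $m$ functions $(Ax-b)_i$.

If $\{\ell_k\}$ were unbounded along the subsequence, we could normalize in Proposition 3.2(iii) and obtain a nonzero element of this cone that is nonnegative on $D$. It would be positive on $\operatorname{ri}D$ and nonpositive on $C\cap\operatorname{aff}D$, which is impossible.

So a further subsequence converges to $\langle q,A\,\cdot-b\rangle$ for some $q\ge0$. Proposition 3.2(iii) and Lemma 2.2 give $(z,q)\in\mathcal K$, and Corollary 3.3 applies.

(ii) The run is bounded and its increments tend to zero, so its set of accumulation points is connected. By Corollary 3.3, that set lies in the intersection of a line with a sphere. Hence it is one point.

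(iii) Use the notation above. Choose $r>0$ so that $\mathbb S:=\{q\in\operatorname{span}F\mid|q|=r\}\subset F$, and fix $q_1\in\mathbb S$. Take $\psi$ from Lemma 2.4 for $\{\zeta_k\}$. Then $L_0(w,t):=\psi(t)|w|$ is admissible. Apply Lemma 3.6 to $L_0$ with $Q=\{q_1\}$ and tolerance $\epsilon_1=r/200$, and call the result $L_1$. Then $z(L_1)\ne0$.

For $w\in F\setminus\{0\}$, the function $L_1(w,\cdot)$ has infinite slope at zero, so $T_{L_1}(w)=\emptyset$. The function $L_1(0,\cdot)$ has a finite slope $\chi\ge0$ at zero, so $-\chi g\in T_{L_1}(0)$. This vector satisfies (1.1), since $\ell\le0$ on $C$. Therefore $S=\{0\}$.

(iv) We make the method imitate projections onto slowly turning segments. That such projections lose little norm is a classical device; compare [11].

Since $d\ge2$, we can extend $q_1$ to a sequence $\{q_j\}\subset\mathbb S$ that accumulates at every point of $\mathbb S$ and satisfies
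$$\sum_j|q_{j+1}-q_j|^2\le r^2/8 .$$
To do so, join successive points of a dense sequence by arcs, and subdivide each arc finely.

For $j\ge2$, obtain $L_j$ from $L_{j-1}$ by Lemma 3.6, with $Q=[0,q_j]$ and a tolerance $\epsilon_j\le2^{-j}r/100$. Write $z_j:=z(L_j)$. Once $L_j$ is defined, choose $k_j\ge j$ with $|x^{k_j}(L_j)-z_j|\le1/j$. Let $\eta_j$ be given by Lemma 3.5 for $L_j$, the index $k_j$ and the accuracy $1/j$. Require also that $\epsilon_i\le2^{-i}\eta_j$ for all $i>j$.

The functions $L_j$ converge locally uniformly to some $L_\infty\in\mathcal L$. The difference $L_\infty-L_j$ lies in $\mathcal L$ and is at most $\eta_j|w|$. Thus
$$x^{k_j}(L_\infty)-z_j\to0. \tag{3.7}$$
Since $L_\infty\ge L_0$ and $L_\infty(0,\cdot)=L_1(0,\cdot)$, the argument of (iii) gives $S=\{0\}$ for $T_{L_\infty}$.

The function $z\mapsto|z-q_{j+1}|^2-|z-q_j|^2$ is linear and $4r$-Lipschitz. On $[0,q_j]$ it is at most $|q_{j+1}-q_j|^2$. Since $z_j$ is within $\epsilon_j$ of that segment, Lemma 3.6 yields
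$$|z_{j+1}-q_{j+1}|^2\le|z_j-q_j|^2+|q_{j+1}-q_j|^2+4r\epsilon_j+7r\epsilon_{j+1}.$$
Summing, and using $|z_1-q_1|\le\epsilon_1$, we get $|z_j-q_j|\le r/2$ for all $j$.

By Corollary 3.3 and (3.7), $|x^k(L_\infty)|$ tends to some $R\ge r/2$. If $q_j\to q$ along a subsequence, then $z_j\to(R/r)q$ along it, because $|z_j|\to R$ and $\operatorname{dist}(z_j,[0,q_j])\to0$. So every point of $(R/r)\mathbb S$ is an accumulation point. Corollary 3.3 excludes all others. ∎

### 3.3 Prescribed schedules

We now impose no condition on the domain and ask which schedules work. For a nonempty set $J\subset\{1,\dots,m\}$, put
$$a_k^J:=\min_{i\in J}\delta_i^k,\qquad\hat a_k^J:=\max_{i\in J}\delta^k_i .$$

**Definition 3.8** *A schedule is* balanced *if, for every nonempty proper subset $J$ of $\{1,\dots,m\}$,*

(a) $\sum_ka_k^J=\infty$;

(b) *for every sequence of finite intervals $I_j$ of positive integers, $\sum_{k\in I_j}a^J_k\to0$ implies $\sum_{k\in I_j}\hat a^J_k\to0$.*

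If $m\ge2$ and the ratios $\delta_i^k/\delta_j^k$ are bounded, the schedule is balanced exactly when $\sum_k\|\delta^k\|=\infty$.

The remaining examples have $b=0$ and a diagonal matrix $A$ with entries $\pm1$. Each variable then has its own constraint and its own slack.

**Lemma 3.9** *Consider an exact run for such $A$ and $b$. Let $u_s^k$ and $u_t^k$ denote the components of $u^k$ belonging to variables $s$ and $t$.*

(i) *If the constraint is $s\ge0$, then $s^k\ge s^{k-1}-\lambda_ku_s^k/\theta$. If also $u_s^k\ge0$, the slack does not increase at iteration $k$.*

(ii) *Suppose that the constraint is $t\le0$, and that $t^{k-1}\ge0$, $u_t^k\le-1/2$ and $\|\delta^{k-1}\|<\lambda_-/(4\theta)$. Then iteration $k$ reduces the slack to at most half its value.*

**Proof.** Let $i$ be the index of the constraint. In (i), $-\lambda_ku_s^k=\xi_i\le\theta\Delta_i^k\le\theta(s^k-s^{k-1})$, and $\Delta^k_i$ has the sign of $\xi_i$.

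In (ii), $\xi_i=\lambda_ku_t^k\le-\lambda_-/2$, so $y_i^k<y_i^{k-1}\le\delta_i^{k-1}$. If $y_i^k>y_i^{k-1}/2$, then (2.1) gives $-\xi_i\le(\theta+2\rho\mu)y_i^{k-1}\le2\theta\delta_i^{k-1}<\lambda_-/2$, a contradiction. ∎

**Theorem 3.10** *For a schedule in $\mathbb R^m$, the following are equivalent. The problems range over all $n$, all $A,b$ with $m$ rows satisfying $(H_2)$, and all maximal monotone $T$.*

(i) *The schedule is balanced.*

(ii) *Whenever $S$ is nonempty and bounded, every run satisfies $\operatorname{dist}(x^k,S)\to0$.*

(iii) *Whenever the solution is unique, every exact run converges to it.*

**Proof.** Clearly (ii) implies (iii). We prove (i) ⇒ (ii) in three steps.

*Step 1: a recursion.* Let $J$ be the union of the supports of the multipliers occurring in $\mathcal K$. By convexity, some $(z^*,q^*)\in\mathcal K$ has $q_i^*>0$ for all $i\in J$.

Fix $\epsilon>0$. Choose finitely many pairs in $\mathcal K$ whose first components are $\epsilon/4$-dense in $S$, and move them slightly towards $(z^*,q^*)$. Let $\Pi\subset\mathcal K$ be their convex hull, and let $Q\subset S$ be its projection. Then every point of $S$ is within $\epsilon/2$ of $Q$. On $\Pi$, the multiplier coordinates indexed by $J$ are bounded above and away from zero.

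Put $R_k:=\operatorname{dist}(x^k,Q)$. Apply Proposition 3.2(ii) to a pair of $\Pi$ whose first component is nearest to $x^{k-1}$. For some constants $c,M>0$,
$$R_k^2+G_k\le(R_{k-1}+e_k)^2+M\sum_{i\in J}\delta_i^k,\qquad G_k:=c\Big(\|\Delta^k\|^2+\sum_{i\in J}\tilde y_i^k+\langle p^k,\delta^k\rangle\Big). \tag{3.8}$$

*Step 2: stalling away from $S$ forces large multipliers.* Suppose that $R_k\ge\epsilon$ and $G_k\to0$ along a subsequence. We claim that $J$ is nonempty and proper, and that $\sum_{i\in J}p_i^k\to\infty$ along the subsequence.

Take $(\bar x^k,\bar p^k)\in\Pi$ with $\bar x^k$ nearest to $x^k$, and set
$$(z^k,q^k):=\Big(1-\frac\epsilon{R_k}\Big)(\bar x^k,\bar p^k)+\frac\epsilon{R_k}(x^k,p^k).$$
Then $z^k\in C^k$ and $\operatorname{dist}(z^k,Q)=\epsilon$. So $\{z^k\}$ is bounded, with accumulation points in $C\setminus S$. Since $(1+|x^k|)/R_k$ is bounded, Proposition 3.2(iii) and Lemma 2.2 give
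$$\liminf\Lambda_{x,u}(z^k,q^k)\ge0\quad\text{for all }(x,u)\in G(T).$$
By Lemma 2.2 again, $\|q^k\|\to\infty$.

Each accumulation point $\hat q$ of $q^k/\|q^k\|$ satisfies $\langle\hat q,Ax-b\rangle\ge0$ on $D(T)$. Hence $(z^*,q^*+\hat q)\in\mathcal K$, and $\hat q$ is supported in $J$. It follows that $J\ne\emptyset$ and $\sum_{i\in J}p_i^k\to\infty$.

If $J$ contained every index, we would have $Az^*=b$ and $y^k\to0$. Then $x^k\to z^*\in S$, contrary to $R_k\ge\epsilon$. This proves the claim.

*Step 3: conclusion.* We show that there is a positive nonsummable sequence $\{a_k\}$ such that
$$\sum_{k\in I}\Big(M\sum_{i\in J}\delta_i^k-G_k\Big)\le\epsilon^2-\sum_{k\in I}a_k \tag{3.9}$$
for every finite interval $I$ that starts late enough and on which $R_k\ge\epsilon$.

If $J$ is empty or contains every index, Step 2 bounds $G_k$ away from zero on such intervals. A small constant $a_k$ then works.

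Otherwise take $a_k=a_k^J$ and $\hat a_k=\hat a_k^J$, and put $\eta=\epsilon^2/(mM)$. By Definition 3.8(b), there is $\eta'>0$ such that $\sum_I\hat a_k\ge\eta$ implies $\sum_Ia_k\ge\eta'$. Cut any finite interval, from the left, into minimal pieces with $\sum\hat a_k\ge\eta$ and a remainder. This gives
$$\sum_I\hat a_k\le\eta+U\sum_Ia_k,\qquad U:=(\eta+\hat a_1)/\eta' .$$
We have $G_k\ge c\,a_k\sum_{i\in J}p_i^k$ and $a_k\to0$. So Step 2 shows that $G_k\ge(mMU+1)a_k$ for all large $k$ with $R_k\ge\epsilon$. This proves (3.9).

Now let $l$ be so large that (3.9) applies beyond $l$ and $\sum_{k>l}e_k\le\epsilon$. Suppose that $R_k\ge\epsilon$ for $l<k\le N$, and put $\hat R:=\max_{l\le k\le N}R_k$. By (3.8) and (3.9),
$$R_k^2+\sum_{l<j\le k}a_j\le R_l^2+2\epsilon\hat R+2\epsilon^2\qquad(l\le k\le N).$$
Hence $\hat R\le R_l+3\epsilon$, and $\sum_{l<j\le N}a_j$ is bounded independently of $N$. Since $\{a_k\}$ is not summable, some later index has $R_k<\epsilon$. Applying the bound on $\hat R$ to each subsequent excursion gives $\limsup_kR_k\le4\epsilon$. As $Q\subset S$ and $\epsilon$ is arbitrary, (ii) follows.

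*Proof of* (iii) ⇒ (i). Suppose that $J$ violates Definition 3.8. Assign a variable $t_i\le0$ to each $i\in J$, and a variable $s\ge0$ to one index outside $J$. Each remaining index receives an independent variable $x_i\ge0$ with operator component $x_i$.

On $(s,t)$ we use $\partial L$, where
$$L(s,t):=\frac{s^2}2\,\psi\big(\min_{i\in J}t_i\big)+(1-s)\sum_{i\in J}t_i,\qquad(s,t)\in\mathbb R\times\mathbb R^J_+, \tag{3.10}$$
and $\psi$ will be supplied by Lemma 2.4. Feasible points of the domain have $t=0$. The infinite slope of $\psi$ then forces $s=0$. Since $(0,-\mathbf 1)\in\partial L(0,0)$, the origin is the unique solution.

In an exact run, for $k\ge1$ and $i\in J$,
$$0\le t_i^k<\delta_i^k,\qquad u_s^k=s^k\psi(\min_it_i^k)-\sum_it_i^k,\qquad u_{t_i}^k\le s^k-1 .$$
Start with $s^0>0$. Lemma 3.9(i) shows that $s^k>0$ for all $k$ and that, for every interval $I=(l,N]$,
$$s^N\ge\exp\Big(-\frac{\lambda_+}\theta\sum_{k\in I}\psi(\min_it_i^k)\Big)\Big(s^l+\frac{\lambda_-}\theta\sum_{k\in I}\sum_{i\in J}t_i^k\Big). \tag{3.11}$$

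If (a) fails, choose $\psi$ with $\sum_k\psi(a_k^J)<\infty$. Then (3.11) gives $\inf_ks^k>0$.

If (b) fails, there are $\eta>0$ and intervals $I_j$ with $\sum_{I_j}\hat a_k^J\ge\eta$ and $\sum_{I_j}a_k^J\to0$. Their left endpoints tend to infinity, because every $a_k^J$ is positive. After passing to a subsequence, they are disjoint and $\sum_j\sum_{I_j}a_k^J<\infty$. Choose $\psi$ with $\sum_j\sum_{I_j}\psi(a_k^J)<\infty$.

If $s^k\to0$, then Lemma 3.9(ii) makes the slacks $\delta_i^k-t_i^k$ summable. Formula (3.11) on $I_j$ then yields $\limsup_ks^k\ge\lambda_-\eta/\theta$, a contradiction. In both cases (iii) fails. ∎

The boundedness of $S$ cannot be dropped, whatever the schedule.

**Theorem 3.11** *Let $m\ge3$. For every schedule in $\mathbb R^m$ there are a problem satisfying $(H_2)$ and $(H_3)$ and a starting point from which every exact run has $\inf_k\operatorname{dist}(x^k,S)>0$.*

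**Proof.** If $\sum_k\delta_3^k<\infty$, use (3.10) with $J=\{3\}$. So assume that $\sum_k\delta_3^k=\infty$.

Let the first three constraints be $s\ge0$, $w\ge0$ and $t\le0$, and treat the other indices as before. For a positive summable sequence $\{\eta_j\}$, define on $\mathbb R^2\times\mathbb R_+$
$$L(s,w;t):=t(1+e^{-w})+\sum_{j\ge1}\min\{t,\eta_j\}\max\{s-w/j,0\}.$$
For $s,w\ge0$, the slope in $t$ at zero is finite exactly when $s=0$. Hence the solution set for $\partial L$ is $\{(0,w,0)\mid w\ge0\}$. One-sided partial derivatives show that each $u\in\partial L(s,w;t)$ satisfies
$$0\le u_s\le\sum_{j:\,w\le js}\eta_j,\qquad u_w\le-te^{-w},\qquad u_t\le-1 .$$

Start at $(1,0,0)$. Lemma 3.9 gives
$$s^k\le B:=1+\delta_1^0,\qquad w^k\ge w^{k-1}+\frac{\lambda_-}\theta t^ke^{-w^k},\qquad\sum_k(\delta_3^k-t^k)\le c,$$
where $c$ depends neither on $\{\eta_j\}$ nor on the choice of step sizes. Since $t^k\geq0$, the sequence $\{w^k\}$ is nondecreasing, and
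$$w^ke^{w^k}\ge\frac{\lambda_-}\theta\Big(\sum_{i=1}^k\delta_3^i-c\Big)\to\infty .$$
So there are integers $N_j\geq 1$, independent of $\{\eta_j\}$ and of the step sizes, such that $w^k>jB$ for $k>N_j$.

Choose $\{\eta_j\}$ with $\sum_jN_j\eta_j\le\theta/(2\lambda_+)$. Then $\sum_ku_s^k\le\theta/(2\lambda_+)$, and Lemma 3.9(i) gives $s^k\ge1/2$ for all $k$. ∎

**Remark 3.12** The operator (1.2) is $\partial L$ for $L=\frac12s^2\sqrt t$. Lemma 3.9(i) gives $s^k(1+\lambda_k\sqrt{t^k}/\theta)\ge s^{k-1}$. Thus exact runs with $s^0>0$ stay away from the solution whenever $\sum_k\|\delta^k\|^{1/2}<\infty$. Convergence for $\delta^k=\delta^0/(k+1)$ follows from Theorem 3.10.

### 3.4 A feedback rule and its optimality

By Theorem 3.11, a method that works on every solvable problem must choose $\delta^k$ during the run. The rule below keeps the perturbation almost constant while the multiplier estimate exceeds a threshold. Such comparisons are familiar from exact penalty methods. Here the threshold is the total perturbation used so far.

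**Feedback rule**

Use $\delta^k:=\alpha_k\delta^0$, with $\alpha_1=1/2$. After iteration $k$, put $\Sigma_k:=\sum_{j=1}^k\lambda_j\alpha_j$ and
$$\alpha_{k+1}:=\begin{cases}\alpha_k/2&\text{if }\langle p^k,\delta^0\rangle\le\Sigma_k,\\(1-2^{-k})\alpha_k&\text{otherwise.}\end{cases} \tag{3.12}$$

In the first case we call iteration $k$ *successful*. The factor $1-2^{-k}$ serves only to keep the perturbations strictly decreasing.

**Theorem 3.13** *Assume only $(H_2)$ and $(H_3)$. Every run of EA with the rule (3.12) converges to a solution. Its perturbations are summable: for each $(\bar x,\bar p)\in\mathcal K$,*
$$\sum_{k\ge1}\lambda_k\alpha_k\le5\langle\bar p,\delta^0\rangle+2\lambda_++\sqrt{2\theta}\,\big(|x^0-\bar x|+\|\delta^0\|\big). \tag{3.13}$$
*In particular, $\operatorname{dist}(x^k,C)$ is summable and is $o(1/k)$.*

**Proof.** Put $\pi:=\langle\bar p,\delta^0\rangle$ and $E:=|x^0-\bar x|+\|\delta^0\|$. Since $\sum_ke_k\le\|\delta^0\|$, Proposition 3.2(ii) and Lemma 2.3 give
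$$\sum_{k=1}^N\lambda_k\alpha_k\langle p^k,\delta^0\rangle\le\theta E^2+2\pi\Sigma_N. \tag{3.14}$$

Let $\Phi_N$ be the sum of $\lambda_k\alpha_k$ over the unsuccessful iterations $k\le N$. At the $j$th successful iteration we have $\alpha_k\le2^{-j}$, so $\Sigma_N\le\Phi_N+\lambda_+$. At an unsuccessful iteration, $\langle p^k,\delta^0\rangle>\Sigma_k\ge\Phi_k$. Hence the left side of (3.14) is at least
$$\sum_{k=1}^N(\Phi_k-\Phi_{k-1})\Phi_k\ge\Phi_N^2/2 .$$
Therefore $\Phi_N^2\le2\theta E^2+4\pi(\Phi_N+\lambda_+)$, and so
$$\Phi_N\le4\pi+(2\theta E^2+4\pi\lambda_+)^{1/2}\le5\pi+\lambda_++\sqrt{2\theta}\,E .$$
This proves (3.13). The claims about $\operatorname{dist}(x^k,C)$ follow from Proposition 2.1(iv), because $\{\alpha_k\}$ is decreasing and summable.

There are infinitely many successful iterations. Otherwise (3.12) would keep $\alpha_k$ away from zero, contrary to (3.13). Along these iterations, $p^k\ge0$ and $\langle p^k,\delta^0\rangle\le\sup_N\Sigma_N<\infty$, so $p^k$ is bounded.

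By Corollary 3.3, $\{x^k\}$ is bounded and $\Delta^k\to0$. Thus $(x^k,p^k)$ has an accumulation point $(z,q)\in C\times\mathbb R^m_+$. Proposition 3.2(iii) and Lemma 2.2 give $(z,q)\in\mathcal K$, and Corollary 3.3 gives $x^k\to z$. ∎

Under $(H_1)$, the infeasibility may be driven to zero as fast as one likes. Without it, the summability in Theorem 3.13 cannot be improved to any fixed summable rate, such as $O(1/(k\log^2k))$. This remains true if the constant may depend on the problem and the rule may use complete knowledge of $T$.

**Theorem 3.14** *Let $\{\zeta_k\}$ be positive and summable, and let $C=\{(s,t)\in\mathbb R^2\mid s\ge0,\ t\le0\}$. There is a maximal monotone operator with $S=\{0\}$ and the following property. For every schedule and all step sizes in $[\lambda_-,\lambda_+]$, an exact run that starts with $s^0>0$ and converges to the solution satisfies*
$$\limsup_{k\to\infty}\frac{\operatorname{dist}(x^k,C)}{\zeta_k}=\infty .$$

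**Proof.** Use (3.10) with a single variable $t$, and choose $\psi$ by Lemma 2.4 so that $\sum_k\psi(\zeta_k)<\infty$. Suppose that $\operatorname{dist}(x^k,C)\le B\zeta_k$ for all $k\geq1$, where $B\ge1$. Then $0\le t^k\le B\zeta_k$, and concavity gives
$$\sum_k\psi(t^k)\le B\sum_k\psi(\zeta_k)<\infty .$$
By (3.11), $\inf_ks^k>0$. So the run does not converge to the solution. ∎

## References

[1] Andreani, R., Martínez, J. M., Ramos, A. and Silva, P. J. S., *A cone-continuity constraint qualification and algorithmic consequences*, SIAM Journal on Optimization, **26** (2016), pp. 96–110.

[2] Auslender, A., Teboulle, M. and Ben-Tiba, S., *A logarithmic-quadratic proximal method for variational inequalities*, Computational Optimization and Applications, **12** (1999), pp. 31–40.

[3] Auslender, A., Teboulle, M. and Ben-Tiba, S., *Interior proximal and multiplier methods based on second order homogeneous kernels*, Mathematics of Operations Research, **24** (1999), pp. 645–668.

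[4] Burachik, R. S. and Dutta, J., *Inexact proximal point methods for variational inequality problems*, SIAM Journal on Optimization, **20** (2010), pp. 2653–2678.

[5] Burachik, R. S., Iusem, A. N. and Svaiter, B. F., *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Analysis, **5** (1997), pp. 159–180.

[6] Burachik, R. S., Lopes, J. O. and Da Silva, G. J. P., *An infeasible interior proximal method for the variational inequality problem*, preprint, 2006. Journal version: *An inexact interior point proximal method for the variational inequality problem*, Computational and Applied Mathematics, **28** (2009), pp. 15–36. Numbering refers to the preprint.

[7] Burachik, R. S. and Svaiter, B. F., *A relative error tolerance for a family of generalized proximal point methods*, Mathematics of Operations Research, **26** (2001), pp. 816–831.

[8] Cabot, A., *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM Journal on Optimization, **15** (2005), pp. 555–572.

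[9] Haeser, G., Hinder, O. and Ye, Y., *On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods*, Mathematical Programming, **186** (2021), pp. 257–288.

[10] Hoffman, A. J., *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards, **49** (1952), pp. 263–265.

[11] Hundal, H. S., *An alternating projection that does not converge in norm*, Nonlinear Analysis, **57** (2004), pp. 35–61.

[12] Mizuno, S., Todd, M. J. and Ye, Y., *A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming*, Mathematics of Operations Research, **20** (1995), pp. 135–162.

[13] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, Princeton, 1970.

[14] Rockafellar, R. T., *Monotone operators associated with saddle-functions and minimax problems*, Proceedings of Symposia in Pure Mathematics, **18**, Part 1 (1970), pp. 241–250.

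[15] Rockafellar, R. T., *On the maximality of sums of nonlinear monotone operators*, Transactions of the American Mathematical Society, **149** (1970), pp. 75–88.

[16] Svaiter, B. F., *On weak convergence of the Douglas–Rachford method*, SIAM Journal on Control and Optimization, **49** (2011), pp. 280–287.

[17] Yamashita, N., Kanzow, C., Morimoto, T. and Fukushima, M., *An infeasible interior proximal method for convex programming problems with linear constraints*, Journal of Nonlinear and Convex Analysis, **2** (2001), pp. 139–156.
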